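\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newtheorem{Algorithm}{Algorithm}[section]
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\wh}{\widehat}
\newcommand{\cG}{\check\Gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\LARGE\bf Signal extraction at the effective noise level\\[2mm]
in sparse multivariate response regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study sparse reduced-rank regression with a response of arbitrary dimension and Gaussian noise of unknown covariance. Luo and Qi (2015) proved oracle inequalities for the components of the signal, in which the selection cost $s\log p/n$ is multiplied by the trace of the covariance. The sharpest worst-case bounds multiply it by the largest eigenvalue. We replace both by an effective noise level, which measures the noise left after the best linear filtering of the responses that can be learned from $n$ observations. This level can tend to zero as a power of $n$ while the trace, the largest eigenvalue and the noise variance along the signal all stay of order one. Our estimate is computed by convex programs and uses neither the sparsity nor the covariance. We also prove a lower bound for each covariance and each loading matrix, even if these are known up to a rotation. For bounded rank, the bounds match when the response dimension is moderate, and in any dimension when the filtered signal is strong and the noise spectrum is regular. For polynomial spectra the resulting optimal rate is $s\log p/n^{1+\theta}$, with an explicit exponent $\theta>0$.
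\end{abstract}

\noindent{\bf Keywords:} multivariate regression; signal extraction; correlated noise; oracle inequalities; minimax lower bounds.

\section{Introduction}

This paper concerns the regression of $q$ responses on $p$ predictors from $n$ observations, when the coefficient matrix has rank $K$ and at most $s$ nonzero rows. Let $\Sigma$ be the noise covariance. Bunea, She and Wegkamp (2012) bounded the prediction error under white noise. She (2017) sharpened the bound to $\|\Sigma\|\{K(q+s)+s\log(ep/s)\}/n$, which is minimax for white noise. Ma, Ma and Sun (2020) obtained nearly minimax rates efficiently under a signal strength condition. Luo and Qi (2015) estimated the individual components in the singular value decomposition (SVD) of the signal. Their main result (Theorem 3.3, with its consequence Theorem 3.5) allows any $q$ and any $\Sigma$. For a component of strength $\mu$ it gives squared error of order $\tr(\Sigma)s\log p/(n\mu)$.

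None of these bounds benefits from correlation in the noise. Yet correlation allows some responses to cancel the noise in others. We quantify how much cancellation is possible when $\Sigma$ is unknown and $q$ may far exceed $n$. For a new estimate, we prove the inequalities of Luo and Qi with the factor $\tr\Sigma$ in the selection cost replaced by an effective noise level $\nu$. This level is at most a constant times $\min(\tr\Sigma,K\|\Sigma\|)$ and can be far smaller. For example, if the noise eigenvalues and the squared loadings both decay as $j^{-2}$, the rate for the component improves from $s\log p/n$ to $s\log p/n^2$, and the latter is optimal. Our lower bound shows that not knowing the orientation of $\Sigma$ acts as a ridge penalty, whose size is set by the squared eigenvalues of $\Sigma$ beyond an index of order $n$.

Several related ideas are known. Weighting by an inverse covariance is classical in reduced-rank regression (Izenman, 1975), and Chen and Huang (2016) combined it with sparsity by penalizing the precision matrix. Gao, Ma and Zhou (2017) found minimax rates for sparse canonical correlation analysis, with well conditioned covariances and correlations bounded away from one. From them and from Ma, Ma and Sun (2020) we take the plan of refining a pilot estimate by sparse regression. Transforming the spectrum of the data to exploit dependent noise was developed for spiked matrices, in a high-dimensional limit with a prior on the signal, by Barbier et al.\ (2022) and Dudeja, Liu and Ma (2024). For clustering, Huang and Gu (2025) showed that an unknown covariance can put the oracle risk out of reach. Delaigle and Hall (2012) showed that filtering can make functional classification nearly perfect. To our knowledge, none of these works yields the upper or lower bounds below.

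Section 2 introduces the model and the filters. Section 3 gives the estimate and its oracle inequalities, and Section 4 the lower bounds. Sections 5 and 6 contain examples and a discussion. Theorems are proved in Appendix A and lemmas in Appendix B.

\section{Signal extraction and noise filtering}

We observe $Y=XB+\varepsilon$, where $X$ is a nonrandom $n\times p$ matrix and $B$ is a $p\times q$ matrix of rank $K\ge1$. Put $Z=X/\sqrt n$, $\tY=Y/\sqrt n$ and $E=\varepsilon/\sqrt n$. Following Luo and Qi (2015), take the SVD $ZB=\Gamma M^{1/2}U\T$, with $M={\rm diag}(\mu_1,\dots,\mu_K)$ and $\mu_1\ge\dots\ge\mu_K>0$. Set $W=UM^{1/2}$ and $A=BWM^{-1}$. Under Condition \ref{c1} below, $ZB$ has rank $K$ and
\begin{equation}
B=AW\T,\qquad \Gamma=ZA,\qquad \tY=\Gamma W\T+E .
\end{equation}
The columns of $A,\Gamma,W$ are $\alpha_k,\gamma_k,w_k$, and $B_k=\sum_{l\le k}\alpha_lw_l\T$. Thus $XB_k$ is the best rank $k$ approximation of the signal. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|D\|_{1,2}^2=\sum_j(\sum_i|D_{ij}|)^2$.

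Call a $q\times K$ matrix $V$ a filter if $W\T V=I$. Then $\tY V=ZA+EV$ is a sparse regression for $A$ with noise covariance $V\T\Sigma V$. For $\lambda>0$, and for $\lambda=0$ if $\Sigma$ is invertible, let
\begin{equation}
H_\lambda=(\Sigma+\lambda I)^{-1},\qquad R_\lambda=(W\T H_\lambda W)^{-1},\qquad V_\lambda=H_\lambda WR_\lambda .
\end{equation}
This is the generalized least squares filter with a ridge. By the Gauss--Markov theorem,
\begin{equation}\label{GM}
R_\lambda=V_\lambda\T(\Sigma+\lambda I)V_\lambda\preceq V\T(\Sigma+\lambda I)V\quad\text{for every filter }V.
\end{equation}
We also define
\begin{equation}
S_\lambda=W\T H_\lambda\Sigma H_\lambda W,\qquad
\Omega_\lambda=V_\lambda\T\Sigma V_\lambda+R_\lambda^2=R_\lambda(I+S_\lambda)R_\lambda .
\end{equation}
Note that $S_\lambda\preceq R_\lambda^{-1}$, and that $\Omega_\lambda\preceq2R_\lambda$ when $\|R_\lambda\|\le1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\sigma_j=0$ for $j>q$. The ridges that the data can support are described by
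\begin{equation}
\lambda_1(m)=\frac1m\sum_{j>m}\sigma_j,\qquad
\lambda_2(m)=\Big(\frac1m\sum_{j>m}\sigma_j^2\Big)^{1/2}.
\end{equation}

\section{Sparse estimates and oracle inequalities}

\subsection{Sparse estimates}

We do not estimate $\Sigma$. Instead we flatten the leading eigenvalues $\ell_1\ge\dots\ge\ell_n$ of $G=\tY\tY\T$. For $m<n$ define
\[
\tau_m=\ell_{m+1}+\frac1m\sum_{i>m}\ell_i,\qquad
\Phi_m=\phi_m(G),\qquad
\phi_m(x)=\begin{cases}1,&x>\ell_{m+1},\\ x/\tau_m,&x\le\ell_{m+1},\end{cases}
\]
where $0/0=0$. Then $0\preceq\Phi_m\preceq I$, $\tr\Phi_m\le2m$, and $\Phi_m$ increases with $m$. For an $n\times K$ matrix $\cG$ with orthonormal columns, put
\[
f_m(\cG)=1+\tr\{(\cG\T\Phi_m\cG)^{-1}-I\},
\]
which is infinite if the inverse does not exist. Let $c>1$ be the cone constant in Condition \ref{c1}, let $c_0$ be a small constant, and set $\rho=32\frac{c+1}{c-1}\sqrt{\log(4p)/n}$.

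\begin{Algorithm}\label{alg}\rm\mbox{}
\begin{enumerate}
\item For each column $y$ of $\tY$, minimize $\|y-Z\alpha\|+\rho\|\alpha\|_1$. This is the square-root Lasso of Belloni, Chernozhukov and Wang (2011). Collect the solutions in $\check B$, and let $\wh\Gamma$ consist of the $K$ leading left singular vectors of $Z\check B$.
\item Let $\wh m$ be the largest power of two $m<n$ with $mf_m(\wh\Gamma)\le c_0n$. Put $\Phi=\Phi_{\wh m}$.
\item Repeat the following $\lceil\log_2n\rceil+2$ times.
\begin{enumerate}
\item For $1\le k\le K$, with $e_k$ the $k$-th coordinate vector, obtain $\widetilde\alpha_k$ by solving
\begin{equation}\label{prog}
\min_{x\in\R^n,\,\alpha\in\R^p}\big\{\|\Phi^{1/2}x-Z\alpha\|^2+x\T(I-\Phi)x\big\}^{1/2}+\rho\|\alpha\|_1
\quad\text{subject to }\wh\Gamma\T\Phi^{1/2}x=e_k .
\end{equation}
\item Choose a basis $\wh A$ of the span of the $\widetilde\alpha_k$ such that the updated $\wh\Gamma=Z\wh A$ has orthonormal columns and $\wh\Gamma\T G\wh\Gamma$ is diagonal with decreasing entries.
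\end{enumerate}
\item Put $\wh P=\wh\Gamma\wh\Gamma\T$, $\wh W=\tY\T\wh\Gamma$, $\wh B_k=\sum_{l\le k}\wh\alpha_l\wh w_l\T$ and $\wh B=\wh B_K$.
\end{enumerate}
\end{Algorithm}

Apart from eigendecompositions, this requires $q+O(K\log n)$ second-order cone programs. All steps are well defined on the event of Theorem \ref{t1}. If a step is undefined, the output is arbitrary.

\subsection{Oracle inequalities}

The first condition is the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009).

\begin{Condition}\label{c1}
$B$ has at most $s$ nonzero rows, the columns of $Z$ have unit norm, and $p\ge\log n$. There are $c>1$ and $\kappa>0$ such that $\|Z\delta\|\ge\kappa\|\delta_{\mathcal J}\|$ whenever $|\mathcal J|\le s$ and $\|\delta_{\mathcal J^c}\|_1\le c\|\delta_{\mathcal J}\|_1$.
\end{Condition}

\begin{Condition}\label{c2}
The rows of $\varepsilon$ are independent $N(0,\Sigma)$ vectors, and $\Sigma\ne0$.
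\end{Condition}

\begin{Condition}\label{c3}
With $d=\kappa^{-2}s\log(4p)$ and a small constant $c_1$, we have $4d(1+\tr\Sigma/\mu_K)\le c_1n$.
\end{Condition}

Consider all pairs of an integer $m\ge d$ and a number $\lambda>0$ such that
\begin{equation}\label{adm}
m(1+\tr R_\lambda)\le c_1n .
\end{equation}
The \emph{effective noise level} $\nu$ is the infimum of the following values over these pairs:
\begin{equation}\label{nu}
\begin{array}{lll}
\text{(i)}&\tr(MR_\lambda),&\text{if }\lambda\ge\lambda_1(m);\\[1mm]
\text{(ii)}&\tr(M\Omega_\lambda),&\text{if }\lambda\ge\lambda_2(m)\text{ and }\|R_\lambda\|\le c_1 .
\end{array}
\end{equation}
The first value equals $\tr[\{U\T(\Sigma+\lambda I)^{-1}U\}^{-1}]$. For $K=1$ it is a weighted harmonic mean of the numbers $\sigma_j+\lambda$. The second value is a refinement for strong signals.

\begin{Lemma}\label{lnu}
Under Conditions \ref{c1}--\ref{c3}, $\nu\le2\tr\Sigma$. If also $d\ge6K/c_1$, then $\nu\le2K\sigma_1$.
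\end{Lemma}

Since $K\le s\le d$, the last proviso can be met by reducing $\kappa$ by a constant factor. Define the relative gaps $g_k=\min(\mu_{k-1}-\mu_k,\mu_k-\mu_{k+1})/\mu_1$, with $\mu_0=\infty$ and $\mu_{K+1}=0$. Signs are chosen so that $\wh\gamma_k\T\gamma_k\ge0$.

\begin{Theorem}\label{t1}
There are positive constants $c_0,c_1,C$, depending only on $c$, with the following property. Under Conditions \ref{c1}--\ref{c3}, for any $1\le t\le d$, with probability at least $1-Ce^{-t}$:
\begin{itemize}
\item[(a)] The signal subspace satisfies
\[
\sum_{k=1}^K\mu_k\|(I-\wh P)\gamma_k\|^2\le C\,\nu\,\frac{s\log(4p)}{\kappa^2n}.
\]
\item[(b)] For every $k$, $\|\wh\alpha_k\|_1\le C\sqrt s/\kappa$. If $g_k>0$, then
\[
\|\wh\gamma_k-\gamma_k\|^2+\frac{\kappa^2}{s}\|\wh\alpha_k-\alpha_k\|_1^2
\le C\,\frac{d\nu+(K+t)\sigma_1\mathbf 1_{\{K>1\}}}{n\mu_1g_k^2}.
\]
\end{itemize}
\end{Theorem}

The second term in (b) comes from rotation within the signal subspace and involves neither $s$ nor $p$. We next turn to the coefficient matrix. Put $\mathcal E^2=(d\nu+K\tr\Sigma+t\sigma_1)/n$.

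\begin{Theorem}\label{t2}
In the setting of Theorem \ref{t1}, with probability at least $1-Ce^{-t}$,
\[
\|Z(\wh B-B)\|_F\le C\mathcal E,\qquad \|\wh B-B\|_{1,2}\le C\sqrt{Ks}\,\mathcal E/\kappa,
\]
and for every $k$,
\[
\|\wh w_k-w_k\|\le\frac{C\mathcal E}{g_k},\qquad
\|Z(\wh B_k-B_k)\|_F+\frac\kappa{\sqrt s}\|\wh B_k-B_k\|_{1,2}\le C\mathcal E\sum_{l\le k}\frac1{g_l}.
\]
\end{Theorem}

Here $K\tr\Sigma/n$ is the risk of least squares when $A$ is known.

The squared noise constant $C_0^2$ of Luo and Qi (2015) is of order $\tr\Sigma$. They assume that $n\mu_1$ exceeds a large multiple of $d\tr\Sigma$, and that $\mu_1/\mu_K$ and all the $1/g_k$ are bounded. These assumptions give Condition \ref{c3} provided $d/n$ is small, which is automatic if $\mu_K\le\tr\Sigma$. Taking $t=d$ and $\nu\le2\tr\Sigma$ then recovers the rates of their Theorems 3.3 and 3.5, with failure probability at most $C(4p)^{-s}$. We need no bound on $\mu_1/\mu_K$, no comparability of the norms $\|\alpha_k\|_1$, and no eigengap for estimating $B$. Our constants do not depend on $K$.

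\section{Optimality of the effective noise level}

Fix a positive definite $\Sigma$ and a matrix $W$ with $W\T W=M$. Let $\mathcal P(\Sigma,W)$ consist of the models with coefficient matrix $A(OW)\T$ and noise covariance $O\Sigma O\T$. Here $O$ is any orthogonal matrix, and $A$ has at most $s$ nonzero rows and satisfies $A\T Z\T ZA=I$. The level $\nu$ is constant on this class. An estimator may use $\Sigma$, $W$ and $s$, so that only $A$ and the orientation $O$ are unknown. Define
\[
\lambda_*=\lambda_2(100n),\qquad
\Theta=(S_{\lambda_*}+\Omega_{\lambda_*}^{-1})^{-1},\qquad
\nu_*=\|M^{1/2}\Theta M^{1/2}\| .
\]

\begin{Theorem}\label{t3}
Suppose that $X$ satisfies Condition \ref{c1}, that $2K\le s\le p/4$, and that $s\log(p/s)(1+\|\Theta\|)\le n$. There is an absolute constant $c_2>0$ such that, for every $k$, every estimator $\wh\gamma_k$ and every estimated rank $K$ projection $\wh P$,
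\begin{gather*}
\sup_{\mathcal P(\Sigma,W)}\mathbb P\Big\{\min_\pm\|\wh\gamma_k\pm\gamma_k\|^2\ge c_2\kappa^2\Theta_{kk}\frac{s\log(p/s)}n\Big\}\ge\frac12,\\
\sup_{\mathcal P(\Sigma,W)}\mathbb P\Big\{\sum_l\mu_l\|(I-\wh P)\gamma_l\|^2\ge c_2\min\Big(\mu_K,\ \kappa^2\nu_*\frac{s\log(p/s)}n\Big)\Big\}\ge\frac12 .
\end{gather*}
\end{Theorem}

\begin{Corollary}\label{cor}
Assume Conditions \ref{c1}--\ref{c3}, $\Sigma\succ0$, $2K\le s\le p/4$, and one of the following.
\begin{itemize}
\item[(a)] $\max(q,\lceil d\rceil)(1+\tr R_0)<c_1n$. In this case put $\tau=1$.
\item[(b)] $q>100n$, and $\tr R_\lambda\le c_1$ at $\lambda=\lambda_2(\lfloor c_1n/2\rfloor)$. In this case put $\tau=\lambda/\lambda_*$.
\end{itemize}
Then Theorem \ref{t3} applies and $\nu\le9K\tau^2\nu_*$. Hence every estimator, at some model in $\mathcal P(\Sigma,W)$ and with probability at least $1/2$, satisfies
\[
\sum_k\mu_k\|(I-\wh P)\gamma_k\|^2\ge\frac{c_2\kappa^2}{9K\tau^2}\,\nu\,\frac{s\log(p/s)}n .
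\]
\end{Corollary}

Thus Theorem \ref{t1}(a) is rate optimal when $K$, $\tau$, $1/\kappa$ and $\log p/\log(p/s)$ are bounded. The single Algorithm \ref{alg} attains the optimal rate on each such class, against competitors that are told the class.

\section{Examples}

\subsection{Case 1: equicorrelated noise}
Let $K=1$ and $\Sigma=(1-r)I+r\mathbf 1\mathbf 1\T$ with $0<r<1$. This is the correlation structure in the simulations of Luo and Qi (2015). Let $\theta$ be the angle between $w_1$ and $\mathbf 1$. In case (a) of Corollary \ref{cor},
\[
\nu\le(U\T\Sigma^{-1}U)^{-1}\le\frac{1-r}{\sin^2\theta},
\qquad\text{whereas}\qquad
\tr\Sigma\ge\sigma_1\ge U\T\Sigma U\ge rq\cos^2\theta .
\]
For fixed $r$ and fixed $\theta\in(0,\pi/2)$, the selection cost falls by a factor of order $q$.

\subsection{Case 2: polynomial spectra}
Let $K=1$, $q\ge200n$ and $\sigma_j=j^{-a}$. Let the squared coordinates of $w_1$ in the unknown eigenbasis of $\Sigma$ be $j^{-b}$, where $a>1$ and $1<b<a+1$. Suppose that $\kappa$ is fixed, $2\le s\le\sqrt p/4$ and $s\log p=o(n)$. Then $\mu_1$, $\tr\Sigma$, $\sigma_1$ and $U\T\Sigma U$ are all of order one. A bound based on any of these three noise levels is therefore of order at least $s\log p/n$.

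Both ridges in Corollary \ref{cor}(b) are of order $n^{-a}$. At either one, splitting the sums at $j=n$ gives $R_\lambda^{-1}\asymp S_\lambda\asymp n^{a-b+1}$, and so $\Omega_\lambda\asymp n^{-(a-b+1)}$. By Theorems \ref{t1} and \ref{t3}, the minimax rate for $\|\wh\gamma_1-\gamma_1\|^2$ on $\mathcal P(\Sigma,W)$ is
\[
\frac{s\log p}{n^{2+a-b}} .
\]
If $\Sigma$ and $w_1$ were known exactly, the filter $V_0$ would leave noise of variance of order $q^{-(a-b+1)}$, which vanishes as $q\to\infty$. The displayed rate is thus the price of learning the filter. If $b\le a$, Theorem \ref{t2} also gives the parametric rate $\|Z(\wh B-B)\|_F^2=O_p(1/n)$.

\section{Discussion}

The cost of selecting predictors is governed by the noise that survives a learnable filter, and convex programming suffices to reach this level. The results have several limits. The rank is taken as known, and the proofs use the rotational symmetry of Gaussian noise. The constants are conservative, and we have not studied numerical performance. The upper and lower bounds differ by a factor $K$; for white noise and growing $K$, the prediction bound of She (2017) can be smaller than ours. Outside the cases of Corollary \ref{cor}, or when $\tau$ is large, we do not claim that the bounds match.

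\appendix
\section{Proofs of theorems}

Throughout, $C$ depends only on $c$, and not on $c_0$ or $c_1$. We take $c_0$ small, and then $c_1$ small relative to $c_0$. Put
\[
\epsilon_m=\sqrt{\frac{m+d}n},\qquad
\rho_0=4\sqrt{\frac{\log(4p)}n}=\frac{4\kappa\epsilon_0}{\sqrt s},\qquad
\|\delta\|_*=\|Z\delta\|+\frac\kappa{\sqrt s}\|\delta\|_1,\qquad Q=I-\Gamma\Gamma\T .
\]
Condition \ref{c1} gives $\|Ax\|_*\le2\|x\|$. We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018). In them, $g$ is a standard Gaussian vector and $\mathcal G$ is an $a\times b$ standard Gaussian matrix.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-t}$, $|\,\|\mathcal Gx\|-\sqrt a\,|\le\sqrt b+\sqrt{2t}$ for all unit vectors $x$.
\item[(G2)] For $r\ge1$, $\|g\T Dg-\tr D\|_{L^r}\le C(\sqrt r\|D\|_F+r\|D\|)$. By Markov's inequality and a $1/4$-net, for symmetric $D$ and with probability at least $1-e^{-t}$,
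\[
\|\mathcal GD\mathcal G\T-(\tr D)I\|\le C\{\sqrt{a+t}\,\|D\|_F+(a+t)\|D\|\}.
\]
Also, for a fixed projection $\Pi$, $\|E\Pi\|_F^2\le C\tr(\Pi\Sigma)$ with probability at least $1-e^{-n}$.
\item[(G3)] If $u$ is uniform on the unit sphere of $\R^a$ and $\mathbb P(u\in\mathcal K)\ge1/2$, then $\E\exp\{a\dist^2(u,\mathcal K)/C\}\le2$.
\end{itemize}

\subsection{Proof of Theorem \ref{t1}}

We need three lemmas. The first two split the stochastic error into an $\ell_1$ part and a prediction part, as in Bellec, Lecu\'e and Tsybakov (2018). Let $\mathcal K=\{u\in\R^n:\|Z\T u\|_\infty\le\rho_0/2\}$.

\begin{Lemma}\label{lsym}
Let $\mathcal L\subset\R^n$ be a fixed subspace of dimension at least $n/2$.
\begin{itemize}
\item[(a)] If $u$ is uniform on the unit sphere of $\mathcal L$, then $\E\exp\{n\dist^2(u,\mathcal K)/C\}\le2$.
\item[(b)] Let $0\preceq\Psi\preceq I$ be a random matrix with range in $\mathcal L$ and trace at most an integer $m$. Suppose its law is invariant under conjugation by the orthogonal group of $\mathcal L$. Then with probability at least $1-e^{-2d}$,
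\[
\|\Psi^{1/2}Z\delta\|\le C\epsilon_m\|Z\delta\|+\rho_0\|\delta\|_1\quad\text{for all }\delta .
\]
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{llasso}
Let $y=Z\alpha+h$ with $\alpha$ $s$-sparse, where $Z$ may be padded with zero rows. Suppose that $h\T Z\delta\le\|h\|(\xi\|Z\delta\|+2\rho_0\|\delta\|_1)$ for all $\delta$ and some $\xi\ge0$. If $\alpha+\delta$ minimizes $\|y-Z\cdot\|+\rho\|\cdot\|_1$, then
\[
\|Z\delta\|\le C(\xi+\epsilon_0)\|h\|,\qquad \rho_0\|\delta\|_1\le C(\xi+\epsilon_0)^2\|h\| .
\]
In particular, $\|\delta\|_*\le C(\xi+\epsilon_0)^2\|h\|/\epsilon_0$.
\end{Lemma}

\begin{Lemma}\label{lspec}
Write $\Lambda_m=(\Gamma\T\Phi_m\Gamma)^{-1}-I$. Let $(m,\lambda)$ be a pair in \eqref{nu}, and let $m'$ be the power of two in $[4m,8m)$. With probability at least $1-Ce^{-d}$, the matrix $\Lambda_{m'}$ exists, and $\Lambda_{m'}\preceq CR_\lambda$ in case (i), while $\Lambda_{m'}\preceq C\Omega_\lambda$ in case (ii).
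\end{Lemma}

It suffices to prove Theorems \ref{t1} and \ref{t2} with $\nu$ replaced by the value of one fixed pair in \eqref{nu}. Indeed, the events that the bounds hold decrease along a minimizing sequence of pairs. We therefore work on the event of Lemma \ref{lspec}, where by \eqref{adm}
\begin{equation}\label{good}
\tr(M\Lambda_{m'})\le C\nu,\qquad m'f_{m'}(\Gamma)\le Cc_1n .
\end{equation}

\noindent{\bf Step 1: A geometric form of the algorithm, and the good event.}
Identify $\R^n$ with the first $n$ coordinates of $\R^{2n}$. Let $P_m$ be the orthogonal projection onto
\[
\mathcal V_m=\{(\Phi_m^{1/2}x,(I-\Phi_m)^{1/2}x):x\in\R^n\}.
\]
Its upper left block is $\Phi_m$. Problem \eqref{prog} minimizes $\|y-Z\alpha\|+\rho\|\alpha\|_1$ over $\alpha$ and over $y\in\mathcal V_{\wh m}$ with $\wh\Gamma\T y=e_k$. When $\Lambda_m$ exists, put $F_m=P_m\Gamma(I+\Lambda_m)$ and $N_m=F_m-\Gamma$. Then
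\begin{equation}\label{N}
\Gamma\T N_m=0,\qquad N_m\T N_m=\Lambda_m,\qquad N_m\T z=N_m\T N_m\Gamma\T z\quad(z\in\mathcal V_m).
\end{equation}
Let $P_m'$ project onto the column space of $N_m$, with $P_m'=0$ if $\Lambda_m$ does not exist.

The law of $\tY$ is unchanged by orthogonal maps of $\R^n$ that fix $\Gamma$. So Lemma \ref{lsym}(b) applies, with $\mathcal L=\Gamma^\perp$, to $Q\Phi_mQ$ and to the upper left block of $P_m'$. Their traces are at most $2m$ and $K$. There are at most $4p\le e^d$ powers of two below $n$. Hence with probability at least $1-2e^{-d}$, for all such $m$ and all $\delta$,
\begin{equation}\label{E1}
\|P_mQZ\delta\|\le C\epsilon_m\|Z\delta\|+\rho_0\|\delta\|_1,\qquad
\|P_m'Z\delta\|\le C\epsilon_0\|Z\delta\|+\rho_0\|\delta\|_1 .
\end{equation}
Apply the lemma also to $EE\T/\|E\|_F^2$, with $\mathcal L=\R^n$. By (G2) and Condition \ref{c3}, with probability at least $1-2e^{-d}$,
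\begin{equation}\label{E2}
\|E\T Z\delta\|\le C\epsilon_0\sqrt{\tr\Sigma}\,\|\delta\|_*\le C\sqrt{c_1\mu_K}\,\|\delta\|_*\quad\text{for all }\delta .
\end{equation}
From now on we assume \eqref{E1} and \eqref{E2}. We measure accuracy by the seminorm
\[
\eta_m(L)=\|QL\|_F+\epsilon_m^{-1}\big(\|P_mQL\|_F+\|P_m'L\|_F\big).
\]
It vanishes on matrices $\Gamma T$ and satisfies $\eta_m(LT)\le\eta_m(L)\|T\|$.

\medskip\noindent{\bf Step 2: The pilot estimate and the choice of $\wh m$.}
Let $E_j$ and $\delta_j$ be the columns of $E$ and $\check B-B$. Lemma \ref{llasso} applies to column $j$ with $\xi_j=\dist(E_j/\|E_j\|,\mathcal K)$; if $\Sigma_{jj}=0$ it gives $\delta_j=0$. The length and direction of $E_j$ are independent. Lemma \ref{lsym}(a) gives $\|\xi_j\|_{L^{4d}}\le C\epsilon_0$, and (G2) bounds the $L^d$ norm of $\|E_j\|^2$ by $C\Sigma_{jj}$. By the Minkowski and Markov inequalities, with probability at least $1-e^{-d}$,
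\[
\sum_j\|\delta_j\|_*^2\le C\epsilon_0^2\tr\Sigma\le Cc_1\mu_K .
\]
We assume this as well. The $K$-th singular value of $Z\check B$ is then at least $\sqrt{\mu_K}/2$. So the pilot has the form $\cG=Z\check BT'$ with $\|T'\|\le2/\sqrt{\mu_K}$. By \eqref{E1}, $\eta_m(\cG)\le C\sqrt{c_1}\le1/4$ for every power of two $m<n$.

Let $\Gamma_1,\Gamma_2$ be $\Gamma,\cG$ in either order. We claim that
\begin{equation}\label{comp}
\epsilon_m^2f_m(\Gamma_1)\le1\quad\text{implies}\quad f_m(\Gamma_2)\le6f_m(\Gamma_1).
\end{equation}
The number $f_m(\Gamma_i)-1$ is the minimum of $\|(I-\Gamma_i\Gamma_i\T)L\|_F^2$ over matrices $L$ with columns in $\mathcal V_m$ and $\Gamma_i\T L=I$. For $i=1$ the minimizer is $L=P_m\Gamma_1(\Gamma_1\T\Phi_m\Gamma_1)^{-1}$, and $\|L\|^2\le f_m(\Gamma_1)$. In the identity
\[
\cG\T L=(\cG\T\Gamma)\Gamma\T L+(P_mQ\cG)\T L,
\]
the last term has norm at most $1/4$, and the singular values of $\cG\T\Gamma$ lie in $[3/4,1]$. Thus $\|(\Gamma_2\T L)^{-1}\|\le2$. The matrix $L(\Gamma_2\T L)^{-1}$ is feasible for $i=2$, which gives $f_m(\Gamma_2)\le1+4\{1/4+(f_m(\Gamma_1)-1)^{1/2}\}^2$. This proves \eqref{comp}.

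By \eqref{good} and \eqref{comp}, $m'$ passes the test in the algorithm, so $\wh m\ge m'\ge d$. Applying \eqref{comp} in the other order gives $\epsilon_{\wh m}^2f_{\wh m}(\Gamma)\le12c_0$. We now drop the subscript $\wh m$. Since $\Lambda\preceq\Lambda_{m'}$,
\begin{equation}\label{small}
\epsilon(1+\|N\|_F)\le5\sqrt{c_0},\qquad \|NM^{1/2}\|_F^2\le C\nu .
\end{equation}

\noindent{\bf Step 3: Each iteration contracts the error.}
Now let $\cG$ be any iterate with $\eta=\eta(\cG)\le1/4$, and put $T=\cG\T\Gamma$. Since $\|\cG\T N\|\le\epsilon\eta\|N\|\le1/4$, the matrix $J=(T+\cG\T N)^{-1}=(\cG\T F)^{-1}$ has singular values in $[1/2,2]$. Write a solution of the $k$-th program as
\[
y=FJe_k+z=ZAJe_k+h+z,\qquad \widetilde\alpha_k=AJe_k+\delta_k,\qquad h=NJe_k .
\]
Here $z$ lies in the subspace $\mathcal Z=\{z\in\mathcal V:\cG\T z=0\}$. Put $r_k=\|h\|$.

The constraint gives $T\Gamma\T z=-(PQ\cG)\T z$, so $\|\Gamma\T z\|\le2\epsilon\eta\|z\|$. By \eqref{N}, \eqref{E1} and \eqref{small}, for all $\delta$,
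\begin{equation}\label{z}
|h\T z|=|h\T N\Gamma\T z|\le\eta r_k\|z\|,\qquad
|z\T Z\delta|\le\|z\|(C\epsilon\|Z\delta\|+\rho_0\|\delta\|_1).
\end{equation}
The first inequality implies $\bar r:=r_k+\|z\|\le2\|h+z\|$. Since $h=P'h$, \eqref{E1} and \eqref{z} give
\[
(h+z)\T Z\delta\le C(\epsilon_0r_k+\epsilon\|z\|)\|Z\delta\|+\rho_0\bar r\|\delta\|_1 .
\]
With $y$ held fixed, $\widetilde\alpha_k$ is a square-root Lasso solution. Lemma \ref{llasso} therefore yields
\begin{equation}\label{dk}
\|Z\delta_k\|\le C\zeta\bar r,\qquad \rho_0\|\delta_k\|_1\le C\zeta^2\bar r,\qquad
\zeta=\epsilon_0+\epsilon\|z\|/\bar r\le2\epsilon .
\end{equation}
With $\widetilde\alpha_k$ held fixed, $z$ minimizes $\|h+z-Z\delta_k\|$ over $\mathcal Z$, so $\|z\|^2=z\T(Z\delta_k-h)$. By \eqref{z} and \eqref{dk},
\[
\|z\|\le\eta r_k+C\epsilon\zeta\bar r\le\eta r_k+C\epsilon\epsilon_0r_k+C\epsilon^2\|z\| .
\]
As $\epsilon$ is small, $\|z\|\le(2\eta+\epsilon_0)r_k$. Hence $\bar r\le2r_k$ and $\zeta\le2(\epsilon_0+\epsilon\eta)$.

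Let $D=[\delta_1,\dots,\delta_K]$. We have $\sum_kr_k^2\le4\|N\|_F^2$. So \eqref{E1}, \eqref{small} and \eqref{dk} give
\[
\eta(ZD)\le C(\epsilon_0+\epsilon\eta)\|N\|_F\le1/16 .
\]
The next iterate is therefore $(\Gamma J+ZD)T'$ with $\|T'\|\le4$. Its accuracy is at most $1/4$, and at most $C\epsilon_0\|N\|_F+\eta/2$. After $\lceil\log_2n\rceil$ or more iterations, $\eta\le C\epsilon_0\|N\|_F+1/n$, whence $\epsilon\eta\le C\epsilon_0$. In each of the last two iterations it follows that
\begin{equation}\label{last}
\|\delta_k\|_*\le C\epsilon_0r_k,\qquad \|\wh Ax\|_*\le C\|x\|,\qquad \|E\T\wh\Gamma\|\le\sqrt{\mu_K}/4 .
\end{equation}
The second bound uses $\wh A=(AJ+D)T'$, and the third uses \eqref{E2}.

\medskip\noindent{\bf Step 4: The weighted error, and Part (a).}
Use the notation of Step 3 for the last iteration. The matrix $\check M=\cG\T G\cG$ is diagonal, and $\|\check M^{1/2}x\|=\|WT\T x+E\T\cG x\|$. We have $\|WT\T x\|\ge\frac34\sqrt{\mu_K}\|x\|$. So by \eqref{last}, $L=\check M^{-1/2}TM^{1/2}$ has singular values in $[1/2,2]$. Next,
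\[
NJ=NT^{-1}-(NT^{-1}\cG\T P')NJ,\qquad \|NT^{-1}\cG\T P'\|\le2\|N\|\epsilon\eta\le1/2 .
\]
Thus $r_k\le2\|NT^{-1}e_k\|$, and $\sum_k\check M_{kk}r_k^2\le4\|NM^{1/2}L^{-1}\|_F^2\le C\nu$.

Put $\Delta=DJ^{-1}$ and $\omega=\epsilon_0\sqrt\nu$. The matrix $A+\Delta$ has the same column space as $\wh A$, and
\[
\Delta M^{1/2}=(D\check M^{1/2})L+D(\cG\T NM^{1/2}).
\]
Each term has the form $D'T''$ with $(\sum_k\|D'e_k\|_*^2)^{1/2}\|T''\|\le C\omega$. For the first term this follows from the preceding bound and \eqref{last}. For the second, the product is at most $C\epsilon_0\|N\|_F\cdot\epsilon\sqrt\nu$, and \eqref{small} applies. Consequently, using \eqref{E2} for the last bound,
\begin{equation}\label{Delta}
\|Z\Delta M^{1/2}\|_F\le C\omega,\qquad
\|\Delta M^{1/2}x\|_*\le C\omega\|x\|,\qquad
\|E\T Z\Delta\|_F\le C\omega .
\end{equation}
Since $(I-\wh P)\Gamma=-(I-\wh P)Z\Delta$, Part (a) follows.

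\medskip\noindent{\bf Step 5: The individual components.}
By \eqref{small} and \eqref{last}, $\|\Delta x\|_*\le\|x\|/2$. So $\bar\Gamma=\Gamma+Z\Delta$ has smallest singular value at least $1/2$. Also $\|E\T\Gamma\|\le\sqrt{\mu_K}$ by \eqref{E2}. Writing $\wh P-\Gamma\Gamma\T=\wh PQ-(I-\wh P)\Gamma\Gamma\T$ and using \eqref{Delta}, we get
\begin{equation}\label{oracle}
\|(\wh P-\Gamma\Gamma\T)\tY\|_F\le2\|(Z\Delta)\T QE\|_F+\|Z\Delta(W\T+\Gamma\T E)\|_F\le C\omega .
\end{equation}
Let $\bar\sigma=\tr\Sigma/n$ and $\wh G=\wh PG\wh P-\bar\sigma\wh P$. By \eqref{last}, the eigenvalues of $\wh\Gamma\T G\wh\Gamma$ lie in $[\mu_K/4,4\mu_1]$, so they exceed $\bar\sigma$. Hence $\wh\gamma_k$ is a $k$-th eigenvector of $\wh G$. Part (a) gives $\|\wh P-\Gamma\Gamma\T\|\le C\omega/\sqrt{\mu_K}$. Together with \eqref{oracle}, this yields
\[
\|\wh G-\Gamma M\Gamma\T\|\le C\omega\sqrt{\mu_1}+2\|\Gamma\T EW\|+\|\Gamma\T EE\T\Gamma-\bar\sigma I\| .
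\]
By (G1) and (G2), with probability at least $1-Ce^{-t}$, the last two terms are at most
\[
C\sqrt{\frac{\mu_1\sigma_1(K+t)}n}+C\frac{\|\Sigma\|_F\sqrt{K+t}+\sigma_1(K+t)}n
\le C\sqrt{\frac{\mu_1\sigma_1(K+t)}n}.
\]
Here we used $\|\Sigma\|_F^2\le\sigma_1\tr\Sigma$, $K+t\le2d$ and Condition \ref{c3}. The Davis--Kahan inequality (Yu, Wang and Samworth, 2015, Corollary 1) states that $\|\wh\gamma_k-\gamma_k\|\le2^{3/2}\|\wh G-\Gamma M\Gamma\T\|/(g_k\mu_1)$. This gives the bound for $\wh\gamma_k$ when $K>1$. For $K=1$, use Part (a) and $\|\wh\gamma_1-\gamma_1\|^2\le2\|(I-\wh P)\gamma_1\|^2$.

Finally, write $\wh\alpha_k=(A+\Delta)x_k$. Then $\|x_k-e_k\|\le2\|\wh\gamma_k-\bar\Gamma e_k\|$, and so
\[
\|\wh\alpha_k-\alpha_k\|_*\le3\|x_k-e_k\|+\|\Delta e_k\|_*\le C\|\wh\gamma_k-\gamma_k\|+C\omega/\sqrt{\mu_k}.
\]
Since $\mu_k\ge g_k^2\mu_1$, this and \eqref{last} prove Part (b). \qed

\subsection{Proof of Theorem \ref{t2}}

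We have $Z\wh B=\wh P\tY$, so \eqref{oracle} gives $\|Z(\wh B-B)\|_F\le C\omega+\|\Gamma\T E\|_F$. By (G2), this is at most $C\mathcal E$ with probability at least $1-e^{-t}$. Write $\wh B=(A+\Delta)L$. Then
\[
\wh B-B=(A+\Delta)(L-W\T)+\Delta M^{1/2}U\T,\qquad
\|L-W\T\|_F\le2\|Z\wh B-\bar\Gamma W\T\|_F\le C\mathcal E .
\]
Apply $\|(A+\Delta)x\|_*\le3\|x\|$ and \eqref{Delta} to each column. As $\|U\|_F=\sqrt K$, the bound on $\|\wh B-B\|_{1,2}$ follows.

Since $\wh w_k=(Z\wh B)\T\wh\gamma_k$ and $w_k=(ZB)\T\gamma_k$,
\[
\|\wh w_k-w_k\|\le C\mathcal E+\sqrt{\mu_1}\|\wh\gamma_k-\gamma_k\|\le C\mathcal E/g_k .
\]
For $\wh B_k$, sum the identities $\wh\alpha_l\wh w_l\T-\alpha_lw_l\T=\wh\alpha_l(\wh w_l-w_l)\T+(\wh\alpha_l-\alpha_l)w_l\T$. Then use Theorem \ref{t1}(b) and $\|\alpha w\T\|_{1,2}=\|\alpha\|_1\|w\|$. \qed

\subsection{Proof of Theorem \ref{t3}}

The key is a bound on the information contained in $YY\T$.

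\begin{Lemma}\label{linfo}
Let $\Gamma_0$ be $n\times K$ with orthonormal columns, and let $v\perp\Gamma_0$ and $x\in\R^K$ be unit vectors. Put
\[
\Gamma_\theta=\Gamma_0+\{(\cos\theta-1)\Gamma_0x+v\sin\theta\}x\T,\qquad \iota^2=x\T\Theta^{-1}x .
\]
For measurable $0\le\varphi\le1$, let $f(\theta)=\E\varphi(YY\T)$, where $Y=\sqrt n\,\Gamma_\theta W\T+\varepsilon$. Then for $1\le L\le n$ and an absolute constant $C$,
\[
|f'(\theta)|\le C\iota\sqrt{nL}\,f(\theta)^{1-1/L}.
\]
\end{Lemma}

\noindent{\bf Step 1: A packing.}
Let $s'=s-K$ and $L=\max\{1,0.1s\log(p/s)\}\le s\log(p/s)$. Lemma 4.10 of Massart (2007) states that a set of size $p'\ge4s'$ has at least $\exp\{0.233s'\log(p'/s')\}$ subsets of size $s'$ whose pairwise symmetric differences exceed $s'/2$. Hence $\{K+1,\dots,p\}$ has at least $e^L$ subsets $\mathcal J_i$ of size $s'$ with $|\mathcal J_i\setminus\mathcal J_j|\ge s'/4$. If $L=1$, simply take four disjoint subsets.

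By averaging over signs, there are vectors $a_i$ with entries $\pm1/\sqrt{s'}$ on $\mathcal J_i$, zero elsewhere, and $\|Za_i\|\le1$. Condition \ref{c1}, applied to the $s$ largest coordinates, gives $\|Za\|\ge\kappa\|a\|/\sqrt2$ for $2s$-sparse $a$. Let $\Gamma_0$ be an orthonormal basis for the first $K$ columns of $Z$. Let $v_i$ be the unit vector along $(I-\Gamma_0\Gamma_0\T)Za_i$. For $i\ne j$, we have $v_i-v_j=Za$ for a $2s$-sparse vector $a$ with $\|a_{\mathcal J_i\setminus\mathcal J_j}\|\ge1/2$. Thus $\|v_i-v_j\|^2\ge\kappa^2/8$.

Let $\Gamma^i$ be the matrix $\Gamma_\theta$ with $v=v_i$ and $\theta=c'\sqrt{L/n}/\iota$, where $c'$ is a small absolute constant. By hypothesis $\theta\le c'\le\pi/4$. Each $\Gamma^i$ equals $ZA^i$ for a matrix $A^i$ with at most $s$ nonzero rows.

\medskip\noindent{\bf Step 2: The hypotheses cannot be distinguished.}
Let $\mathcal A_i$ be disjoint events in the sample space. The model with orientation $O$ produces $YO\T$, where $Y$ follows the model with $O=I$. Following the classical invariance argument, average the indicator of $\{YO\T\in\mathcal A_i\}$ over Haar distributed $O$. The average is a function $\varphi_i(YY\T)$, and $\sum_i\varphi_i\le1$.

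Let $f_i$ be the function in Lemma \ref{linfo} for $\varphi_i$ and $v_i$. All the models coincide at $\theta=0$, so $f_i(0)\le e^{-L}$ for some $i$. Integrating the lemma gives
\[
f_i(\theta)^{1/L}\le e^{-1}+C\iota\theta\sqrt{n/L}\le1/2 .
\]
So for some $i$ and $O$, the event $\mathcal A_i$ has probability at most $1/2$ under $(A^i,O)$.

\medskip\noindent{\bf Step 3: Separation.}
For the first claim take $x\propto\Theta e_k$, so that $x_k^2/\iota^2=\Theta_{kk}$. The singular values of $\Gamma^i+\Gamma^j$ are at least $2\cos\theta$, and $\Gamma^i-\Gamma^j=\sin\theta\,(v_i-v_j)x\T$. Therefore
\[
\min_\pm\|\gamma_k^i\pm\gamma_k^j\|^2\ge\kappa^2x_k^2\sin^2\theta/8 .
\]
For the second claim choose $x$ with $x\T Mx/\iota^2=\nu_*$. The matrices $\Gamma^i\pm\Gamma^j$ have orthogonal column spaces, of dimensions $K$ and $1$. The parallelogram law and the Eckart--Young theorem give, for every rank $K$ projection $\wh P$,
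\[
\|(I-\wh P)\Gamma^iM^{1/2}\|_F^2+\|(I-\wh P)\Gamma^jM^{1/2}\|_F^2
\ge\tfrac12\min\{4\mu_K\cos^2\theta,\ \kappa^2x\T Mx\sin^2\theta/8\}.
\]
In either case let $\mathcal A_i$ be the event that the loss at $\Gamma^i$ is below the stated threshold. For small $c_2$ these events are disjoint, and Step 2 applies. \qed

\subsection{Proof of Corollary \ref{cor}}

In case (a), take $m=\max(q,\lceil d\rceil)$ and let $\lambda\downarrow0$ in \eqref{nu}(i). This gives $\nu\le\tr(MR_0)$. Also $\lambda_*=0$, $S_0=R_0^{-1}$ and $\Omega_0\succeq R_0$. Hence $R_0/2\preceq\Theta\preceq R_0$, and $\nu\le2K\nu_*$.

In case (b), \eqref{nu}(ii) gives $\nu\le\tr(M\Omega_\lambda)$. Since $R_{\lambda_*}\preceq R_\lambda\preceq I$, we have $S_{\lambda_*}\preceq2\Omega_{\lambda_*}^{-1}$, so $\Omega_{\lambda_*}/3\preceq\Theta\preceq\Omega_{\lambda_*}$. It remains to compare the two ridges. Fix $x$, and let $v=V_\lambda x$, $v_*=V_{\lambda_*}x$ and $u=v-v_*$. Then $W\T u=0$ and
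\[
(\Sigma+\lambda I)v_*=\tau WR_{\lambda_*}x-(\tau-1)\Sigma v_* .
\]
Multiplying by $u\T$ gives $u\T(\Sigma+\lambda I)u=(\tau-1)u\T\Sigma v_*$, so $\|\Sigma^{1/2}v\|\le\tau\|\Sigma^{1/2}v_*\|$. Multiplying by $V_\lambda\T$ gives $R_\lambda x=\tau R_{\lambda_*}x-(\tau-1)V_\lambda\T\Sigma v_*$, where $\|\Sigma^{1/2}V_\lambda\|\le1$. Thus $\Omega_\lambda\preceq3\tau^2\Omega_{\lambda_*}$, and $\nu\le9K\tau^2\nu_*$.

In both cases the upper bound on $\Theta$ gives $d(1+\|\Theta\|)\le n$, so Theorem \ref{t3} applies. The last assertion follows because $d\nu/n\le\mu_K$, by Lemma \ref{lnu} and Condition \ref{c3}. \qed

\section{Proofs of technical lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lnu}]
Use the filter $WM^{-1}$ in \eqref{GM}. For $\lambda=\tr\Sigma/m\ge\lambda_1(m)$, it gives
\[
\mu_K\tr R_\lambda\le\tr(MR_\lambda)\le\tr(U\T\Sigma U)+K\tr\Sigma/m .
\]
For $m=\lceil d\rceil$ the right side is at most $2\tr\Sigma$, and \eqref{adm} follows from Condition \ref{c3}. This proves the first claim.

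Let $r=\tr\Sigma/\sigma_1$. If $r\le d$, the same pair gives $\nu\le2K\sigma_1$. If $d<r\le c_1n/8$, then $m=\lceil r\rceil$ does so, because $m(1+\tr R_\lambda)\le2r+3K\tr\Sigma/\mu_K\le c_1n$.

If $r>c_1n/8$, take $m=\lfloor c_1n/2\rfloor$ and $\lambda=(\sigma_1\tr\Sigma/m)^{1/2}\ge\lambda_2(m)$. Condition \ref{c3} gives $\sigma_1\le2\mu_K/d$ and $(\sigma_1+\lambda)^2\le6\sigma_1\mu_K/d$. Since $R_\lambda\preceq(\sigma_1+\lambda)M^{-1}$, we get $\tr R_\lambda\le4K/d\le c_1$ and $\tr(MR_\lambda^2)\le6K\sigma_1/d\le K\sigma_1$. Every filter satisfies $V\T V\succeq M^{-1}$, so \eqref{GM} also gives $V_\lambda\T\Sigma V_\lambda\preceq\sigma_1M^{-1}$. Now apply \eqref{nu}(ii).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lsym}]
The spherical cap bound gives $\mathbb P(u\notin\mathcal K)\le2p\exp(-n\rho_0^2/16)=1/2$. So (a) follows from (G3).

For (b), replace $\Psi$ by $O\Psi O\T$, with $O$ an independent Haar orthogonal map of $\mathcal L$, and condition on $\Psi$. The polytope $\{x:0\le x_j\le1,\ \sum_jx_j\le m\}$ has vertices with entries $0$ or $1$. Hence $\Psi=\sum_i\pi_i\Pi_i$ is a convex combination of projections of rank at most $m$. Take a $1/2$-net, of size at most $5^m$, of the unit sphere in the range of $\Pi_i$. Let $\xi_i$ be the maximum of $\dist(Ou,\mathcal K)$ over this net. Then
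\[
\|\Pi_iO\T Z\delta\|\le2\max_u(Ou)\T Z\delta\le2\xi_i\|Z\delta\|+\rho_0\|\delta\|_1 .
\]
By Minkowski's inequality, $\|\Psi^{1/2}O\T Z\delta\|\le2\xi\|Z\delta\|+\rho_0\|\delta\|_1$, where $\xi^2=\sum_i\pi_i\xi_i^2$. By (a) and Jensen's inequality, $\E e^{n\xi^2/C}\le2\cdot5^m$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{llasso}]
Let $\mathcal J$ be the support of $\alpha$. Put $r=\|h\|$, $x=\|Z\delta\|$, $\wh r=\|h-Z\delta\|$ and $\vartheta=(c-1)/(c+1)$, so that $\vartheta\rho=8\rho_0$. Whether or not $\delta$ lies in the cone of Condition \ref{c1}, we have $\|\delta_{\mathcal J}\|_1\le\sqrt s\,x/\kappa+\|\delta_{\mathcal J^c}\|_1/c$. By optimality,
\begin{equation}\label{basic}
\wh r-r\le\rho(\|\delta_{\mathcal J}\|_1-\|\delta_{\mathcal J^c}\|_1)\le2\rho\sqrt s\,x/\kappa-8\rho_0\|\delta\|_1 .
\end{equation}
Multiply by $\wh r+r\in[r,2r+x]$. Use $\wh r^2-r^2=x^2-2h\T Z\delta$, the hypothesis on $h$, and $\rho\sqrt s/\kappa=32\epsilon_0/\vartheta\le1/4$. This gives
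\[
x^2/2+4r\rho_0\|\delta\|_1\le C(\xi+\epsilon_0)rx .
\]
Both bounds follow if $r>0$. If $r=0$, then $x=0$, and \eqref{basic} gives $\delta=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lspec}]
We drop the subscript $\lambda$. Each use of (G1) or (G2) below fails with probability at most $Ce^{-d}$.

\emph{Case (i).} Let $\Pi$ project onto the eigenvectors of $\Sigma$ with index above $m$. The matrix $\tY-E\Pi$ has rank at most $m+K\le2m$. So $\sum_{i>2m}\ell_i\le\|E\Pi\|_F^2\le Cm\lambda$, and $\tau_{m'}\le C\lambda$. Therefore
\[
\Phi_{m'}\succeq G(G+C\lambda I)^{-1}=\tY(\tY\T\tY+C\lambda I)^{-1}\tY\T .
\]
Since $V\T\Sigma V\preceq R$, (G1) gives $\|EVR^{-1/2}\|\le C$ and $\|\Gamma\T EVR^{-1/2}\|\le C\epsilon_0$. By \eqref{adm}, $\|R^{1/2}\Gamma\T EVR^{-1/2}\|\le1/2$. Hence $J=(I+\Gamma\T EV)^{-1}$ exists and $J\T RJ\preceq4R$. As $\Gamma\T\tY VJ=I$, the Gauss--Markov theorem gives
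\[
I+\Lambda_{m'}\preceq J\T V\T(\tY\T\tY+C\lambda I)VJ
=I+J\T V\T(E\T QE+C\lambda I)VJ\preceq I+CR .
\]

\emph{Case (ii).} We use the fact, familiar from Bartlett et al.\ (2020), that the many small noise directions add roughly a multiple of the identity to a Gram matrix. Let $\mathcal H\subset\R^q$ be spanned by the columns of $W$ and $V$ and the leading $\min(2m,q)$ eigenvectors of $\Sigma$. Then $\dim\mathcal H\le4m$. Let $\Pi$ project onto $\mathcal H$, and put $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$ and $G_0=\tY\Pi\tY\T$. We have $\|\Sigma'\|\le\sigma_{2m+1}\le\lambda$ and $\|\Sigma'\|_F\le\sqrt m\,\lambda$. By (G2),
\[
\|G-(\tr\Sigma'/n)I-G_0\|\le C\lambda .
\]
Let $P_-$ be the spectral projection of $G$ for eigenvalues at most $\ell_{m'+1}$. Since $G_0\succeq0$ has rank at most $m'$, Weyl's inequality puts these eigenvalues within $C\lambda$ of $\tr\Sigma'/n$. Hence $\|P_-(G_0+\lambda I)\|\le C\lambda$. For any $x\in\R^K$ it follows that
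\begin{equation}\label{ridge}
\|P_-\Gamma x\|\le C\|\lambda(G_0+\lambda I)^{-1}\Gamma x\|=C\|\Gamma x-\tY\wh v\|,
\end{equation}
where $\wh v$ minimizes $\|\Gamma x-\tY v\|^2+\lambda\|v\|^2$ over $v\in\mathcal H$.

By (G1), all $u\in\mathcal H$ satisfy $\|Eu\|\le2\|\Sigma^{1/2}u\|$ and $\|Q\tY u\|=\|QEu\|\ge\|\Sigma^{1/2}u\|/2$. Thus $\|\Sigma^{1/2}u\|+\|W\T u\|\le C\|\tY u\|$ on $\mathcal H$. Take $v=Vx$ and $u=\wh v-v$. Then $\tY v-\Gamma x=Ev$ and $\lambda v=WRx-\Sigma v$. The normal equations give
\[
\|\tY u\|^2+\lambda\|u\|^2=-(Ev)\T\tY u-x\T RW\T u+v\T\Sigma u
\le C(\|\Sigma^{1/2}v\|+\|Rx\|)\|\tY u\| .
\]
So $\|\Gamma x-\tY\wh v\|^2=\|Ev+\tY u\|^2\le Cx\T\Omega x$. As $I-\Phi_{m'}\preceq P_-$, \eqref{ridge} yields $I-\Gamma\T\Phi_{m'}\Gamma\preceq C\Omega\preceq I/2$. Hence $\Lambda_{m'}\preceq2C\Omega$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{linfo}]
Put $\lambda=\lambda_*$, drop this subscript, and let $w=Wx$. The derivative of the mean of $Y$ is $\sqrt n\,v_\theta w\T$, where $v_\theta=v\cos\theta-\Gamma_0x\sin\theta$ is a unit vector orthogonal to $\Gamma_\theta$. Fix $\theta$ and rotate $\R^n$ so that $v_\theta$ is the last coordinate vector. The last row of $Y$ is then $(\Sigma^{1/2}g)\T$, and the other rows form
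\[
Y_-=\sqrt n\,\Gamma_-W\T+\mathcal G\Sigma^{1/2}.
\]
Here $\Gamma_-$ has orthonormal columns, and $g,\mathcal G$ are independent and standard Gaussian. Differentiating the density gives
\begin{equation}\label{score}
f'(\theta)=\sqrt n\,\E[\varphi\,g\T\Sigma^{-1/2}w].
\end{equation}
If $\lambda=0$, then $\|\Sigma^{-1/2}w\|^2=x\T Sx\le\iota^2$, and H\"older's inequality finishes the proof. So let $\lambda>0$. Considering separately $\sigma_{100n}\ge\lambda$ and $\sigma_{100n}<\lambda$, we find
\begin{equation}\label{df}
\sum_j\min(1,\sigma_j^2/\lambda^2)\ge100n,\qquad\text{and hence}\qquad \|\Sigma H\|_F^2\ge25n .
\end{equation}
We shall twice use the following bound:
\begin{equation}\label{neg}
\|(g\T Tg)^{-1}\|_{L^{5n}}\le2/\tr T\qquad\text{if }0\preceq T\preceq I\text{ and }\tr T\ge20n .
\end{equation}
To prove it, note that $1+2ut\ge(1+2u)^t$ for $u\ge0$ and $t\in[0,1]$. So $\E e^{-ug\T Tg}\le(1+2u)^{-\tr T/2}$. Integrating against $u^{5n-1}du$ gives $\E(g\T Tg)^{-5n}\le\prod_{i=1}^{5n}(\tr T-2i)^{-1}$.

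\medskip\noindent{\bf Step 1: Directions in the kernel of $Y_-\Sigma^{1/2}$ carry little information.}
Condition on $Y_-$, so that $\varphi$ is a function of $(Y_-\Sigma^{1/2}g,\ g\T\Sigma g)$. Let $h$ satisfy $Y_-\Sigma^{1/2}h=0$. We construct a variable $\chi$ with
\begin{equation}\label{chi}
\E_g[\varphi\,g\T h]=\E_g[\varphi\chi],\qquad \|\chi\|_{L^L(g)}\le C\sqrt L\,\|\Sigma h\|/\lambda .
\end{equation}
Let $\Pi$ project onto the kernel, and take the SVD $\Pi\Sigma=\sum_js_ja_jb_j\T$ with $s_j>0$. Then the $a_j$ lie in the kernel and $\Sigma a_j=s_jb_j$. Define
\[
D=\sum_j\min(s_j/\lambda,\lambda/s_j)\,a_jb_j\T,\qquad
T=\Sigma D/\lambda=\sum_j\min(s_j^2/\lambda^2,1)\,b_jb_j\T .
\]
We have $\|D\|\le1$ and $\|D\|_F^2\le\tr T$. Since $\Sigma-\Pi\Sigma$ has rank below $n$, $s_j\ge\sigma_{j+n}$, and \eqref{df} gives $\tr T\ge99n$.

Put $u=\Sigma h/\lambda$ and consider the vector field $\psi(g)=(u\T g)Dg/(g\T Tg)$. It satisfies $Y_-\Sigma^{1/2}(h-\psi)=0$ and $g\T\Sigma(h-\psi)=0$. So $(h-\psi)\T\nabla_g\varphi=0$ whenever $\varphi$ is a smooth, compactly supported function of the two statistics. Gaussian integration by parts then gives the identity in \eqref{chi}, with
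\[
\chi=g\T\psi-{\rm div}\,\psi
=\frac{(u\T g)(g\T Dg-\tr D)-u\T Dg}{g\T Tg}+\frac{2(u\T g)\,g\T TDg}{(g\T Tg)^2}.
\]
To justify the integration by parts, add a positive constant to the denominator of $\psi$ and let it tend to zero, using \eqref{neg}. Both sides of the identity integrate $\varphi$ against finite signed measures, so it extends to bounded measurable $\varphi$.

In $L^{3L}$, the variables $u\T g$ and $u\T Dg$ have norm at most $C\sqrt L\|u\|$. By (G2), $g\T Dg-\tr D$ and $\|Dg\|^2$ have norm at most $C\tr T$. Also $|g\T TDg|\le(g\T Tg)^{1/2}\|Dg\|$. H\"older's inequality and \eqref{neg} now give the bound in \eqref{chi}.

\medskip\noindent{\bf Step 2: Choice of the kernel direction.}
Let $\beta=(I+S)^{-1}R^{-1}x$ and $y=Hw-H\Sigma HW\beta$. Then
\[
W\T y=\beta,\qquad \|\Sigma^{1/2}Hw\|^2=x\T Sx,\qquad
\|\beta\|^2+\|\Sigma^{1/2}HW\beta\|^2=x\T\Omega^{-1}x .
\]
The last two quantities sum to $\iota^2$. Hence $\|\Sigma^{1/2}y\|\le2\iota$, and the $L^L$ norm of $\|Y_-y\|$ is at most $C\sqrt n\,\iota$.

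Let $\Pi_0$ project onto the orthogonal complement of the vector $\Sigma^{3/2}Hy$ and the columns of $\Sigma^{1/2}HW$. The matrix
\[
\mathcal M=Y_-\Sigma^{1/2}H\Pi_0=\mathcal G\Sigma H\Pi_0
\]
is uncorrelated with $Y_-y$, and so independent of it. Its rows are independent centered Gaussian vectors. Their common covariance is at most $I$, and by \eqref{df} its trace is at least $25n-K-1$. Put $b'=\mathcal M\T(\mathcal M\mathcal M\T)^{-1}Y_-y$, so that $Y_-\Sigma^{1/2}Hb'=Y_-y$.

By rotational invariance, given $Y_-y$, the norm $\|b'\|$ has the law of $\|Y_-y\|/\varrho$. Here $\varrho$ is the distance from the first row of $\mathcal M$ to the span of the others. Given those other rows, $\varrho^2$ is a quadratic form as in \eqref{neg}, with trace at least $24n-K\ge20n$. Thus the $L^L$ norm of $\|b'\|$ is at most $C\iota$.

Now set $b=\Sigma^{1/2}HW\beta+b'$ and $h=\lambda(\Sigma^{-1/2}Hw-Hb)$. Then $Y_-\Sigma^{1/2}h=0$, and
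\[
\Sigma^{-1/2}w-h=\Sigma^{1/2}Hw+\lambda Hb,\qquad
\Sigma h/\lambda=\Sigma^{1/2}Hw-\Sigma Hb .
\]
Both vectors have norm at most $2\iota+\|b'\|$. By \eqref{score} and \eqref{chi},
\[
f'(\theta)=\sqrt n\,\E\big[\varphi\,\{g\T(\Sigma^{-1/2}w-h)+\chi\}\big],
\]
and the expression in braces has $L^L$ norm at most $C\sqrt L\,\iota$. H\"older's inequality and $0\le\varphi\le1$ complete the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2022). Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117, 30063--30070.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 3603--3642.

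Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 791--806.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40, 2359--2388.

Chen, L. and Huang, J. Z. (2016). Sparse reduced-rank regression with covariance estimation. \emph{Stat. Comput.} 26, 461--470.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.

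Dudeja, R., Liu, S. and Ma, J. (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45, 2074--2101.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.} 5, 248--264.

Luo, R. and Qi, X. (2015). Signal extraction approach for sparse multivariate response regression. arXiv:1508.01105.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica} 30, 2179--2201.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

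She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika} 104, 97--110.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.

\endgroup
\end{document}
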